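\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm E}
\newcommand{\MM}{\mathbb M}
\newcommand{\KL}{\operatorname{KL}}

\title{Bayesian Nonparametric Analysis of Time Series Requires Smoothing:\\ Inconsistency of Completely Random Spectral Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Dirichlet process on the distribution of independent observations gives a consistent posterior, although its realizations are discrete. The counterpart for a stationary Gaussian time series is a Dirichlet, Gamma or matrix Gamma process on the spectral measure, updated with the exact likelihood. We prove that this procedure is inconsistent. In the univariate case the posterior of the variance escapes to infinity at every spectral density bounded away from zero and infinity, including white noise. The isotropic matrix Gamma process is inconsistent as soon as a coherence exceeds $1/3$. If white noise of unknown covariance is added, every pure jump completely random measure is inconsistent at every such spectral density other than white noise. For prediction the obstruction is independence of the increments itself: any sequence of completely random priors has vanishing risk at no more than one such spectral density. Finally, we determine how much smoothing is needed. The Bernstein-Hpd-Gamma prior of degree $k_n\to\infty$ has vanishing prediction risk if and only if $k_n=o(n^2/\log^2n)$.
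\end{abstract}

\noindent\textbf{Keywords:} Bayesian nonparametrics, completely random measures, posterior inconsistency, spectral measure, stationary multivariate time series.

\section{Introduction}

Placed on the distribution of independent observations, the Dirichlet process of Ferguson (1973) is weakly consistent at every distribution. Smoothing is needed only if one wants a density. For a stationary Gaussian time series the unknown measure is the spectral measure, and weak convergence means convergence of the autocovariances. Dirichlet process priors on the spectral measure have been proposed by Hermansen (2008) and, for spatial data, by Reich and Fuentes (2012). Meier, Kirch and Meyer (2020) supplied the multivariate analogue by constructing a Hermitian positive definite (Hpd) Gamma process, a matrix-valued completely random measure.

The existing consistency theory concerns priors on spectral \emph{densities}. Choudhuri et al.\ (2004) and Meier et al.\ (2020) smooth the random measure with Bernstein polynomials and use Whittle's likelihood. Tang et al.\ (2023) treat non-Gaussian series, and Liu et al.\ (2024) a corrected likelihood. Rousseau et al.\ (2012) use the exact Gaussian likelihood with priors on spectral densities. The exact likelihood, however, needs no density. The unsmoothed prior has full weak support, and autocovariances are estimable at the rate $n^{-1/2}$. One may therefore expect that smoothing can be dropped, as in the independent case, when only autocovariances or forecasts are of interest.

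We show that this is false, and that no other completely random measure repairs the forecasts.
\begin{enumerate}
\item Under a Dirichlet or Gamma process, the posterior concentrates on variances larger than $c\log n$ (Theorem~\ref{th:var}).
\item Under the Hpd Gamma process with the default parameters of Meier et al.\ (2020), no amount of data makes the posterior concentrate near a spectral density whose condition number exceeds $2$ (Theorem~\ref{th:coh}).
\item With an additional white noise component and an arbitrary L\'evy measure, the posterior attributes the whole variance of the series to the noise (Theorem~\ref{th:noise}).
\item No completely random prior predicts well at two different spectral densities, even if it depends on $n$ (Theorem~\ref{th:pred}).
\item Bernstein smoothing restores prediction exactly when the degree is $o(n^2/\log^2n)$ (Theorem~\ref{th:smooth}).
\end{enumerate}

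Known inconsistency results for these priors concern a location parameter (Diaconis and Freedman, 1986), the number of mixture components (Miller and Harrison, 2013) or a hyperprior on the concentration parameter (Linero, 2026). In survival analysis some completely random priors are inconsistent, but the Dirichlet and Gamma processes are not among them (Kim and Lee, 2001). Here the standard priors fail for the simplest functionals and at the simplest models. To our knowledge this has not been observed before.

The cause resembles the problem of Neyman and Scott (1948). Of order $n$ sinusoids are needed to reproduce $n$ noisy observations, and a completely random prior gives each of them its own variance parameter. Our proofs borrow a volume bound for polytopes with few vertices (cf.\ Carl and Pajor, 1988), the use of filters for shift-invariant subspaces (cf.\ Ostrovsky et al., 2016), and the risk bound of Barron (1998).

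Section~2 recalls completely random Hpd measures. Section~3 describes the posterior, and Section~4 contains the main results. Section~5 gives examples and Section~6 lists open questions. Proofs are in the Appendix.

\section{Completely Random Hpd Measures}

Let $\mathcal S_d^+$ be the cone of Hpd $d\times d$ matrices. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\lambda_{\min},\lambda_{\max}$ for extreme eigenvalues. The positive constants $c,C$ may change from line to line. A \emph{spectral measure} is a finite measure on $[0,\pi]$ with values in the closure of $\mathcal S_d^+$.

A random spectral measure $\Phi$ is \emph{completely random} if its values on disjoint sets are independent. This allows a deterministic part and fixed atoms. It is \emph{pure jump} if
\begin{equation}\label{eq:jump}
\Phi=\sum_jW_j\delta_{\omega_j},\qquad \int\min(1,\tr W)\,\nu(d\omega,dW)<\infty,
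\end{equation}
where $\{(\omega_j,W_j)\}$ is a Poisson process with mean measure $\nu$.

\subsubsection*{The Hpd Gamma process}
Write $W=rU$ with $r=\tr W$, and let $dU$ be Lebesgue measure on the Hpd matrices of trace one. The following are the conditions on the process under which Meier et al.\ (2020) obtain contraction rates.

\begin{assumption}\label{ass:gp}
$\Phi$ is of the form \eqref{eq:jump} with
\[
\nu(d\omega,dU,dr)=g(\omega,U)\,r^{-1}e^{-\beta(\omega,U)r}\,dr\,dU\,d\omega,
\]
where $0<g_0\le g\le g_1<\infty$ and $0<\beta_0\le\beta\le\beta_1<\infty$.
\end{assumption}

Since $dW\propto r^{d^2-1}dr\,dU$, the Lebesgue density of $\nu$ is proportional to $g\,e^{-\beta\tr W}(\tr W)^{-d^2}$. For $d=1$ this is the Gamma process. If in addition $\beta$ is constant, then $\Phi$ is a Dirichlet process multiplied by an independent Gamma variable.

\section{Spectral Measure Inference}\label{sec:inf}

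Let $x=(Z_1,\dots,Z_n)\in\mathbb R^{nd}$ be the data. A spectral measure $F$ defines
\[
\Gamma_F(h)=2\Re\int_0^\pi e^{ih\omega}F(d\omega),\qquad T_n(F)=(\Gamma_F(s-t))_{s,t=1}^n .
\]
For $u=(u_1,\dots,u_n)\in\mathbb R^{nd}$ and $q_u(\omega)=\sum_tu_te^{-it\omega}$,
\begin{equation}\label{eq:form}
u^TT_n(F)u=2\int_0^\pi q_u(\omega)^*F(d\omega)q_u(\omega).
\end{equation}
We use the exact likelihood $x\mid F\sim N(0,T_n(F))$. Under Assumption~\ref{ass:gp} there are infinitely many atoms of full rank, so $T_n(\Phi)$ is almost surely invertible. For a prior $\Pi$, let $\MM$ be the joint law of all random quantities in the Bayesian model. Let $M_n$ be the marginal law of $x$, and $m_n$ its density when it exists.

A \emph{neighborhood} of $F_0$ is a set $\{F:\max_{|h|\le H}\|\Gamma_F(h)-\Gamma_{F_0}(h)\|<\delta\}$. The posterior is \emph{consistent} at $F_0$ if the posterior probability of every neighborhood tends to one in probability. The \emph{prediction risk} at a spectral density $f_0$, with data law $P_0^n$, is
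\[
R_n(f_0)=n^{-1}\KL(P_0^n\,\|\,M_n).
\]
By the chain rule, this is the expected Kullback--Leibler divergence between the true and the Bayesian one-step forecast distribution, averaged over the first $n$ steps.

Given $\Phi$ as in Assumption~\ref{ass:gp}, draw independent complex normal \emph{amplitudes} $c_j\sim CN_d(0,W_j)$. Then $\sum_j|c_j|<\infty$ almost surely, and the model can be written as
\begin{equation}\label{eq:amp}
Z_t=2\Re\sum_jc_je^{it\omega_j}.
\end{equation}
The data inform about $W_j$ only through the single vector $c_j$.

\begin{lemma}\label{lem:amp}
Let Assumption~\ref{ass:gp} hold. For a unit vector $v\in\mathbb C^d$, let $p_v$ be the probability density on $\mathcal S_d^+$ with
\[
p_v(W)\propto(\tr W)^{-d^2}(\det W)^{-1}\exp(-v^*W^{-1}v).
\]
\begin{enumerate}
\item[(a)] Given $x$ and all pairs $(\omega_j,c_j)$, the $W_j$ are independent. The density of $W_j/|c_j|^2$ is proportional to
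\[
g(\omega_j,U)\exp\big(-\beta(\omega_j,U)|c_j|^2\tr W\big)\,p_{c_j/|c_j|}(W).
\]
\item[(b)] For $d=1$ the mean of $p_v$ is infinite. For $d\ge2$ it is $(vv^*+I_d)/(d-1)$.
\end{enumerate}
\end{lemma}

\section{Asymptotic Properties}

The following assumption is in force throughout.

\begin{assumption}\label{ass:f0}
$\{Z_t\}$ is a centered stationary Gaussian time series with spectral measure $F_0(d\omega)=f_0(\omega)d\omega$. All eigenvalues of $f_0$ lie in an interval $[b_0,b_1]\subset(0,\infty)$.
\end{assumption}

We write $\Gamma_0=\Gamma_{F_0}$, and $P_0,\E_0$ for probability and expectation under $f_0$.

\subsection{Divergence of the variance}\label{sec:var}

\begin{thm}\label{th:var}
Let $d=1$, and let the prior be one of the following.
\begin{enumerate}
\item[(a)] $F$ is a Gamma process fulfilling Assumption~\ref{ass:gp}.
\item[(b)] $F=\tau G$, where $G$ is a Dirichlet process whose base measure has a density between $g_0$ and $g_1$. The scale $\tau$ is independent of $G$ and has a bounded density $p_\tau$, with $p_\tau(t)\ge e^{-bt}$ for some $b>0$ and all large $t$.
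\end{enumerate}
Then there is $c>0$ such that
\[
\Pi\big(\Gamma_F(0)\le c\log n\mid x\big)\to0\quad\text{in $P_0$-probability}.
\]
\end{thm}

Part (b) covers inverse Gamma, log-normal and half-Cauchy priors on the scale.

\subsection{A ceiling for the coherence}\label{sec:coh}

For $d\ge2$ the mean in Lemma~\ref{lem:amp}(b) is finite, but its condition number is $2$ for every $v$.

\begin{thm}\label{th:coh}
Let $d\ge2$, and let $F=\Phi$ fulfill Assumption~\ref{ass:gp}. Suppose that
\[
\lambda_{\max}(f_0(\omega))>\frac{2g_1}{g_0}\,\lambda_{\min}(f_0(\omega))
\]
on a set of positive measure. Then for every $\varepsilon>0$ there is a neighborhood $\mathcal U$ of $F_0$ such that
\[
\Pi(\mathcal U\mid x)\le\varepsilon\qquad\text{for all $n$ and almost all }x\in\mathbb R^{nd}.
\]
\end{thm}

For constant $g$ the threshold is $2$. By Wielandt's inequality, an Hpd matrix $f$ with condition number at most $2$ satisfies $|f_{rs}|\le\frac13(f_{rr}f_{ss})^{1/2}$ for $r\ne s$. So the posterior is inconsistent whenever the modulus of a coherence exceeds $1/3$ on a set of positive measure.

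\subsection{Adding white noise}\label{sec:noise}

A natural remedy is to give the spectral measure a continuous part. This fails for every L\'evy measure.

\begin{thm}\label{th:noise}
Let $d\ge1$ and $F(d\omega)=\Phi(d\omega)+(2\pi)^{-1}\Sigma\,d\omega$, where $\Phi$ is any pure jump completely random measure. Let $\Sigma$ be independent of $\Phi$, with a prior of full support on the real positive definite matrices. Then for every $\delta>0$,
\[
\Pi\big(\|\Sigma-\Gamma_0(0)\|<\delta\mid x\big)\to1\quad\text{in $P_0$-probability}.
\]
Unless $\{Z_t\}$ is white noise, the posterior probability of some neighborhood of $F_0$ therefore tends to zero.
\end{thm}

\subsection{Prediction}\label{sec:pred}

Call a completely random measure \emph{symmetric} if its law is unchanged by the reflection $\omega\mapsto\pi-\omega$ combined with complex conjugation. This operation corresponds to $Z_t\mapsto(-1)^tZ_t$. An Hpd Gamma process with constant $g$ and $\beta$, plus white noise of fixed covariance, is symmetric.

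\begin{thm}\label{th:pred}
\begin{enumerate}
\item[(a)] Let $f_0,f_1$ fulfill Assumption~\ref{ass:f0} and differ on a set of positive measure. There are $c>0$ and $n_0$, depending only on $f_0$ and $f_1$, such that for all $n\ge n_0$ and all completely random priors,
\[
\max\{R_n(f_0),R_n(f_1)\}\ge c.
\]
\item[(b)] Let $\Gamma_0(h)\ne0$ for some odd $h$. There are $c>0$ and $n_0$ such that $R_n(f_0)\ge c$ for all $n\ge n_0$ and all mixtures of symmetric completely random priors.
\item[(c)] For every fixed pure jump prior, $R_n(f_0)\to\infty$. Under Assumption~\ref{ass:gp}, $R_n(f_0)\ge c\log n$ for large $n$.
\end{enumerate}
\end{thm}

By (a), a sequence of completely random priors has vanishing risk at no more than one spectral density of our class. A point mass achieves as much. By (b), hyperpriors on the concentration, the scale and the noise level do not help, even if they depend on $n$.

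\subsection{The necessary amount of smoothing}\label{sec:smooth}

Let $I_{j,k}=((j-1)\pi/k,j\pi/k]$, and let $b(\cdot\mid j,k-j+1)$ denote Beta densities. The Bernstein-Hpd-Gamma prior of degree $k$ (Meier et al., 2020) is the law of the spectral density
\begin{equation}\label{eq:bern}
f(\omega)=\sum_{j=1}^k\Phi(I_{j,k})\,b(\omega/\pi\mid j,k-j+1).
\end{equation}
We use it with the exact likelihood and without restricting the eigenvalues of $f$.

\begin{thm}\label{th:smooth}
Let $\Phi$ fulfill Assumption~\ref{ass:gp}, let $f_0$ be continuous and let $k=k_n\to\infty$. Then
\[
R_n(f_0)\to0\qquad\text{if and only if}\qquad k_n=o(n^2/\log^2n).
\]
\end{thm}

The bandwidth $k_n^{-1/2}$ must thus exceed the spacing of the Fourier frequencies by more than a factor $\log n$. The proof also gives $R_n(f_0)\to0$ when the degree has a fixed prior of full support.

\section{Illustration}

\subsubsection*{White noise}
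Let the $Z_t$ be independent standard normal. Take a Dirichlet process with uniform base measure, so that the prior is centered at the true correlation structure, and an inverse Gamma scale. By Theorem~\ref{th:var}, every posterior quantile of the variance tends to infinity.

\subsubsection*{A vector autoregression}
The bivariate VAR(2) model simulated by Meier et al.\ (2020) has diagonal coefficient matrices and innovation correlation $0.9$. Its coherence has modulus $0.9$ at all frequencies. Their process parameters $g$ and $\beta$ are constant, so Theorem~\ref{th:coh} applies to the unsmoothed process.

\subsubsection*{An autoregression fitted with a noise term}
Let $Z_t=0.9Z_{t-1}+e_t$ with unit innovation variance. The largest white noise component of this series has variance $1.9^{-2}\approx0.28$. In Theorem~\ref{th:noise} the posterior of the noise variance converges to $(1-0.81)^{-1}\approx5.26$.

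\section{Conclusion}

Smoothing has a different role for time series than for independent data: it lets neighboring frequencies share information, and without it even autocovariances and forecasts go wrong. The consistency theorems for Bernstein polynomial priors therefore depend on the kernel in an essential way.

Three questions remain open. We do not know the exact rate of divergence in Theorem~\ref{th:var}, nor whether the autocorrelations are consistently estimated in that setting. For a general L\'evy measure without a noise term, we have proved that prediction fails but have not decided consistency for the autocovariances.

\appendix
\section{Proofs}

By \eqref{eq:form}, the eigenvalues of $T_n(F_0)$ lie in $[2\pi b_0,2\pi b_1]$. Hence $P_0^n$ has a density bounded by $e^{C_0n}$. The sample autocovariances $\hat\Gamma(h)=n^{-1}\sum_tZ_{t+h}Z_t^T$ have variance $O(1/n)$ and converge in probability to $\Gamma_0(h)$. With $Q=4\pi db_1$, we have $\pi b_0n\le|x|^2\le Qn$ with probability tending to one.

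If $m_n\ge e^{-B}$ on a set $A$ and $\Psi\ge0$ is a random variable of the Bayesian model, the density bound gives
\begin{equation}\label{eq:transfer}
\E_0\big[1_A(x)\,\E_\MM(\Psi\mid x)\big]\le e^{C_0n+B}\,\E_\MM[\Psi1_A(x)].
\end{equation}

\subsection{Proofs of Section~\ref{sec:inf}}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
(a) By the Marking Theorem (Kingman, 1993), the triples $(\omega_j,W_j,c_j)$ form a Poisson process with mean measure
\[
\nu(d\omega,dW)\,\pi^{-d}(\det W)^{-1}\exp(-c^*W^{-1}c)\,dc .
\]
Disintegrate this measure with respect to $(\omega,c)$. The same theorem shows that the $W_j$ are independent marks of the points $(\omega_j,c_j)$, and rescaling gives the stated density. By \eqref{eq:amp}, $x$ is a function of these points.

(b) For $d=1$ the density is $W^{-2}e^{-1/W}$. For $d\ge2$, unitary invariance allows us to take $v=(1,0,\dots,0)^T$. Write
\[
W=\begin{pmatrix}s+|y|^2&y^*M^{1/2}\\M^{1/2}y&M\end{pmatrix},\qquad s>0,\ y\in\mathbb C^{d-1},\ M\in\mathcal S_{d-1}^+ .
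\]
Then $dW\propto\det M\,ds\,dy\,dM$, $\det W=s\det M$ and $v^*W^{-1}v=1/s$. The variables $s$, $a=|y|^2/s$ and $b=\tr M/s$ have joint density proportional to
\[
s^{-d-1}e^{-1/s}\cdot a^{d-2}\,b^{(d-1)^2-1}(1+a+b)^{-d^2}.
\]
Thus $s$ is inverse Gamma with mean $1/(d-1)$. Independently, $(a,b)$ is distributed as $(G_1/G_3,G_2/G_3)$ for independent Gamma variables with shapes $d-1$, $(d-1)^2$ and $d$. So $\E a=1$ and $\E b=d-1$, which gives $\E W_{11}=2/(d-1)$ and $\E\tr M=1$. Invariance under the unitary maps fixing $v$ yields the claim.
\end{proof}

We need two facts about the prior. The first is a version of Lemma~A.2 in the arXiv version of Meier et al.\ (2020).

\begin{lemma}\label{lem:prior}
Let Assumption~\ref{ass:gp} hold.
\begin{enumerate}
\item[(a)] Let $J$ be a sufficiently short interval, $\tr W_0\le1$ and $0<\rho\le\min\{\frac12,\lambda_{\min}(W_0)\}$. Then $\Pi(\|\Phi(J)-W_0\|\le\rho)\ge c|J|\rho^C$.
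\item[(b)] Let $y_j$ stand for either $\tr W_j$ or $|c_j|$. More than $N$ of the $y_j$ exceed $n^{-4}$ with probability at most $(C\log n/N)^N$. The sum of the others exceeds $n^{-2}$ with probability $O(e^{-n^2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The jumps in $J$ of trace above $\rho/4$ have mean number $O(\log(1/\rho))$. The density of $\nu$ is bounded below on the ball of radius $\rho/2$ around $W_0$. So with probability at least $c|J|\rho^C$ there is exactly one such jump, and it lies in this ball. The other jumps are independent of it and have expected total trace $O(|J|\rho)$. Their total trace is at most $\rho/2$ with probability at least $1/2$.

(b) In both cases the $y_j$ form a Poisson process with intensity at most $C\,dy/y$ and finite mass on $[1,\infty)$. For the amplitudes this follows from $|c_j|=(\tr W_j)^{1/2}|U_j^{1/2}\zeta_j|$, with $\zeta_j$ standard complex normal, and the scale invariance of $dy/y$. The number of points above $n^{-4}$ is Poisson with mean $O(\log n)$, which gives the first claim. By Campbell's Theorem the sum $Y$ of the others satisfies $\log\E e^{n^4Y}\le C\int_0^1(e^y-1)\,dy/y$, which gives the second.
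\end{proof}

\subsection{Proofs of Section~\ref{sec:var}}

\begin{proof}[Proof of Theorem~\ref{th:var}]
Put $S=F([0,\pi])=\Gamma_F(0)/2$. Steps 1 to 4 prove (a).

\emph{Step 1: the marginal likelihood.} Divide $[0,\pi]$ into $13n$ equal intervals $J$. By Lemma~\ref{lem:prior}(a), all $\Phi(J)$ lie in $[1/n,3/n]$ with prior probability at least $e^{-Cn\log n}$. Parseval's identity and the Cauchy--Schwarz inequality give
\[
\sum_J|J|\inf_J|q_u|^2\ge\int_0^\pi|q_u|^2-\frac{2\pi}{13n}\int_0^\pi|q_u||q_u'|\ge\frac\pi2|u|^2 .
\]
On this event, therefore, $T_n(\Phi)\ge13I_n$ and $\tr T_n(\Phi)\le78n$. Hence
\begin{equation}\label{eq:marg}
m_n(x)\ge e^{-C_1n\log n}\qquad\text{for }|x|^2\le Qn .
\end{equation}

\emph{Step 2: there are $O(n)$ relevant amplitudes.} Let $\mathcal E$ be the event that at most $C_2n$ of the $|c_j|$ exceed $n^{-4}$ and that the others sum to at most one. For large $C_2$, Lemma~\ref{lem:prior}(b), \eqref{eq:transfer} and \eqref{eq:marg} show that $\MM(\mathcal E^c\mid x)\le e^{-n}$ with $P_0$-probability tending to one.

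\emph{Step 3: the amplitudes cannot all be small.} Suppose that $\sum_j|c_j|\le a\sqrt n$. Then $u^Tx\le2a\sqrt n\sup|q_u|$ for all $u$. Bernstein's inequality $\sup|q_u'|\le n\sup|q_u|$ shows that $\sup|q_u|$ is at most twice the maximum over $7n$ equidistant frequencies $\theta$ on the circle. By separation of convex sets, $x\in8a\sqrt n\,\mathcal K$, where $\mathcal K$ is the convex hull of the $28n$ vectors $\pm(\cos t\theta)_{t\le n}$ and $\pm(\sin t\theta)_{t\le n}$.

By Carath\'eodory's theorem, $\mathcal K$ is covered by at most $2^{28n}$ simplices spanned by $0$ and $n$ of these vectors. By Hadamard's inequality each has volume at most $n^{n/2}/n!$. Thus
\[
P_0(x\in8a\sqrt n\,\mathcal K)\le\big(2^{31}e^{C_0+1}a\big)^n,
\]
which tends to zero for a small fixed $a>0$. For almost every $x$ outside this set, $\sum_j|c_j|>a\sqrt n$ has posterior probability one. On $\mathcal E$ it follows, for large $n$, that
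\begin{equation}\label{eq:l1}
\sum_{j:|c_j|\ge s_n}|c_j|\ge\frac{a\sqrt n}3,\qquad s_n=\frac a{2C_2\sqrt n}.
\end{equation}

\emph{Step 4: from amplitudes to masses.} With $K_0,K_1$ the modified Bessel functions, put
\[
\psi(y)=-\log\int_0^\infty r^{-2}e^{-1/r-yr}dr,\qquad\psi'(y)=\frac{K_0(2\sqrt y)}{\sqrt y\,K_1(2\sqrt y)} .
\]
The function $\psi'$ is positive and continuous. It is asymptotic to $\log(1/y)$ at zero and to $y^{-1/2}$ at infinity. Hence $\psi'(y)\ge c\log(1+y^{-1/2})$ for all $y>0$.

Take $\lambda=\sqrt n$ and $B_n=(\beta_1+\lambda)^{1/2}$, and write $\beta^{(j)}=\beta(\omega_j)$. By Lemma~\ref{lem:amp}(a),
\begin{align*}
-\log\E_\MM\big[e^{-\lambda S}\mid\{(\omega_j,c_j)\}\big]
&=\sum_j\big\{\psi((\beta^{(j)}+\lambda)|c_j|^2)-\psi(\beta^{(j)}|c_j|^2)\big\}\\
&\ge c\lambda\sum_j|c_j|^2\log\Big(1+\frac1{B_n|c_j|}\Big).
\end{align*}
The function $s\mapsto s\log(1+1/(B_ns))$ is increasing, and $1/(B_ns_n)$ is of order $n^{1/4}$. Under \eqref{eq:l1} the last line is therefore at least
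\[
c\lambda\,\frac{a\sqrt n}3\,s_n\log\Big(1+\frac1{B_ns_n}\Big)\ge2c_1\lambda\log n
\]
for some $c_1>0$. Markov's inequality and Step 2 now give
\begin{equation}\label{eq:quant}
\Pi(S\le c_1\log n\mid x)\le e^{-\sqrt n}
\end{equation}
with $P_0$-probability tending to one.

\emph{Step 5: the Dirichlet process.} Let $\MM$ refer to the Gamma process with the same base measure and $\beta\equiv b+1$. Relative to it, the prior in (b) has density $w(S)=Cp_\tau(S)S^{1-\alpha}e^{\beta S}$, where $\alpha$ is the total mass of the base measure. Its posterior probability of $\{S\le c_1\log n\}$ is
\[
\E_\MM[w(S)1\{S\le c_1\log n\}\mid x]\big/\E_\MM[w(S)\mid x].
\]
Since $w(S)\ge1$ for large $S$, \eqref{eq:quant} bounds the denominator below by $1/2$. On $[n^{-2},c_1\log n]$ we have $w\le n^C$, so this range contributes $o(1)$ to the numerator. If $S<n^{-2}$, then $\lambda_{\max}(T_n(F))\le2/n$. Hence
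\[
\E_\MM\big[w(S)1\{S<n^{-2},\,|x|^2\ge\pi b_0n\}\big]\le P(\chi_n^2\ge\pi b_0n^2/2)\le e^{-cn^2}.
\]
By \eqref{eq:transfer} and \eqref{eq:marg}, this range is negligible too.
\end{proof}

\subsection{Proofs of Section~\ref{sec:coh}}

\begin{proof}[Proof of Theorem~\ref{th:coh}]
Put $\kappa=2g_1/g_0$. By Lebesgue's differentiation theorem there are an interval $J\subset(0,\pi)$, unit vectors $u_1,u_2$ and $\gamma>0$ such that
\[
\ell(W):=u_1^*Wu_1-\kappa\,u_2^*Wu_2-2\gamma\tr W\quad\text{satisfies}\quad\ell(F_0(J))>\gamma .
\]
Choose $\lambda>0$ with $e^{-\lambda\gamma}\le\varepsilon$. Let $\E_{\omega,c}$ refer to the conditional law of a jump with frequency $\omega$ and amplitude $c$. We claim that there is $\eta>0$ with
\begin{equation}\label{eq:super}
\E_{\omega,c}\big[e^{\lambda\ell(W)}1\{\tr W\le\eta\}\big]\le1\qquad\text{for all $\omega$ and }c\ne0 .
\end{equation}

First choose $\eta_1$ such that $e^{\lambda\ell(W)}\le1+\lambda(\ell(W)+\gamma\tr W)\le2$ whenever $\tr W\le\eta_1$. By Lemma~\ref{lem:amp}(b), for all $\omega$ and $v$,
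\[
\int(\ell(W)+\gamma\tr W)\,g(\omega,U)\,p_v(W)\,dW\le\frac{2g_1-\kappa g_0-\gamma g_0(d+1)}{d-1}\le-\gamma g_0 .
\]
Inserting the factor $e^{-\beta|c|^2\tr W}1\{|c|^2\tr W\le\eta_1\}$ changes this integral by $o(1)$ as $|c|\to0$. This holds uniformly in $\omega$ and $v$, because the law of $\tr W$ under $p_v$ has finite mean and does not depend on $v$. By Lemma~\ref{lem:amp}(a) there is thus $\rho>0$ such that
\[
\E_{\omega,c}\big[(\ell(W)+\gamma\tr W)1\{\tr W\le\eta_1\}\big]\le0\qquad\text{for }|c|\le\rho .
\]
This proves \eqref{eq:super} for $|c|\le\rho$ and every $\eta\le\eta_1$.

Now let $|c|>\rho$. Given also $U$, the trace $r$ has density proportional to $r^{-d-1}\exp(-c^*U^{-1}c/r-\beta r)$, and $c^*U^{-1}c\ge\rho^2$. By monotonicity of the likelihood ratio, $r$ is stochastically larger than a variable with density proportional to $r^{-d-1}\exp(-\rho^2/r-\beta_1r)$. For small $\eta\le\eta_1$, the probability of $\{r\le\eta\}$ is therefore at most $1/2$ for all such $c$. This completes the proof of \eqref{eq:super}.

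Multiply \eqref{eq:super} over the atoms in $J$, using conditional independence and Fatou's lemma. Markov's inequality gives, almost surely,
\[
\MM\big(\ell(\Phi(J))>\gamma,\ \max_j\tr W_j\le\eta\bigm|\{(\omega_j,c_j)\}\big)\le e^{-\lambda\gamma}\le\varepsilon .
\]
The same bound then holds given $x$, for every $n$.

This event contains a neighborhood of $F_0$. Indeed, if all autocovariances of $F_m$ converge to those of $F_0$, then the associated measures on the circle converge weakly. Since $F_0$ has no atoms, $F_m(J)\to F_0(J)$ and the largest atom of $F_m$ tends to zero.
\end{proof}

\subsection{Thin spectral measures}

The remaining proofs rest on one comparison. Sparse spectral measures generate data close to a low-dimensional shift-invariant space, while the true data are nearly orthogonal to all such spaces.

Let $V$ be a finite-dimensional shift-invariant space of real sequences indexed by $\mathbb Z$. Let $P_V$ be the orthogonal projection onto its restriction to $\{1,\dots,n\}$, applied to each of the $d$ component series, and put $P_V^\perp=I-P_V$. Call $F$ \emph{$(s,\eta)$-thin} if there is such a space with
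\[
\dim V\le sn,\qquad u^TT_n(F)u\le\eta|u|^2\quad\text{whenever }P_Vu=0 .
\]
When thin measures are added, their parameters add. By \eqref{eq:form}, a measure consisting of $K$ atoms is $(2K/n,0)$-thin.

\begin{lemma}\label{lem:typ}
Let $\varepsilon>0$ and $0<\rho\le\pi b_0/2$, and fix a lag $h$. There are $s>0$ and Borel sets $A_n$, with $P_0(A_n)\ge1-\varepsilon$ for large $n$, such that the following holds.
\begin{enumerate}
\item[(a)] Every $x\in A_n$ satisfies $|x|^2\le Qn$, $\|\hat\Gamma(j)-\Gamma_0(j)\|\le\rho$ for $j\in\{0,h\}$, and
\[
|P_Vx|^2\le\rho n\qquad\text{for all $V$ with }\dim V\le sn .
\]
\item[(b)] If $F$ is $(s,\eta)$-thin and $\Sigma\ge0$, then the $N(0,T_n(F)+I_n\otimes\Sigma)$-probability of $A_n$ is at most
\[
P\Big(\chi_n^2\ge\frac{\pi b_0n}{\eta+\lambda_{\min}(\Sigma)}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only the bound on $P_Vx$ needs proof. Let $m=\lceil\delta n\rceil$. The restriction of $V$ to $m$ consecutive times is the same subspace of $\mathbb R^m$ for every position. Let $P$ be the projection onto it.

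Cut $\{1,\dots,n\}$ into blocks of length $m$ and two shorter end pieces. Projecting separately on each block, and keeping the end pieces, can only increase the norm of the projection. Averaging over the $m$ possible offsets and extending $x$ by zero gives
\[
|P_Vx|^2\le\sum_{t\le m\text{ or }t>n-m}|Z_t|^2+\frac1m\sum_{t\in\mathbb Z}|P(Z_{t+1},\dots,Z_{t+m})|^2 .
\]
By Parseval's identity the last term is $(2\pi)^{-1}\int_0^{2\pi}\varphi|q_x|^2$, where $\varphi(\omega)=m^{-1}|P(e^{il\omega})_{l\le m}|^2$. We have $0\le\varphi\le1$ and $(2\pi)^{-1}\int\varphi=\tr P/m\le s/\delta$. So this term is at most
\[
(s/\delta)^{1/2}\Big(\frac1{2\pi}\int_0^{2\pi}|q_x|^4\Big)^{1/2}.
\]
The resulting bound does not depend on $V$. The end pieces have expectation $O(m)$, and $\E_0|q_x(\omega)|^4\le Cn^2$. Apply Markov's inequality, choosing first $\delta$ and then $s$ small.

(b) Let $v$ be a real unit eigenvector for $\lambda_{\min}(\Sigma)$, and put $y=P_V^\perp(v^TZ_t)_{t\le n}$. Under the stated law, $y$ is centered Gaussian with covariance at most $(\eta+\lambda_{\min}(\Sigma))I_n$. On $A_n$ we have $|y|^2\ge(2\pi b_0-2\rho)n\ge\pi b_0n$.
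\end{proof}

Divide $[0,\pi]$ into $n$ consecutive \emph{windows} $J_1,\dots,J_n$ of length $\pi/n$. Put
\[
a_i=n\tr F(J_i),\qquad H_\Lambda(F)=\sum_{i=1}^n\log\Big(1+\frac{a_i}{2\Lambda}\Big).
\]

\begin{lemma}\label{lem:win}
There is an absolute constant $C_*$ such that, for all $F$ and all $\eta,\Lambda>0$:
\begin{enumerate}
\item[(a)] $F$ is $(s,C_*\eta)$-thin, where $sn=2\sum_{i:a_i>\eta}(1+\log(a_i/\eta))$.
\item[(b)] The $N(0,T_n(F))$-probability of $\{|x|^2\le Qn\}$ is at most
\[
\exp\Big(\frac{Qn}{2\Lambda}-\frac{H_\Lambda(F)}{10d}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\theta_i=\pi i/n$ and $l_i=\lceil\log_+(a_i/\eta)\rceil$. Let $V$ be spanned by the sequences $t^l\cos t\theta_i$ and $t^l\sin t\theta_i$ with $0\le l<l_i$. If $P_Vu=0$, then $q_u$ vanishes to order $l_i$ at $\theta_i$. Since $a_i\le\eta e^l$ for $l\ge l_i$, Taylor expansion gives
\[
\sqrt{a_i}\,\sup_{J_i}|q_u|\le\sqrt\eta\sum_{l\ge0}\frac{(\pi\sqrt e/n)^l}{l!}\,|q_u^{(l)}(\theta_i)| .
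\]
The discrete Parseval identity on $2n$ points gives $\sum_i|q_u^{(l)}(\theta_i)|^2\le2n^{2l+1}|u|^2$. By \eqref{eq:form} and Minkowski's inequality,
\[
u^TT_n(F)u\le\frac2n\sum_ia_i\sup_{J_i}|q_u|^2\le4e^{2\pi\sqrt e}\eta|u|^2 .
\]

(b) We have $\E\exp(-|x|^2/(2\Lambda))=\det(I+T_n(F)/\Lambda)^{-1/2}$. It therefore suffices to show
\begin{equation}\label{eq:det}
\log\det(I+T_n(F)/\Lambda)\ge H_\Lambda(F)/(5d).
\end{equation}
Fix a component $r$ and a residue class $D$ of window indices modulo $5$. Put $z_\omega=(e^{it\omega})_{t\le n}$. Passing to a principal submatrix and dropping positive semidefinite terms shows that the left side of \eqref{eq:det} is at least
\[
\log\det\Big(I_n+\Lambda^{-1}\sum_{i\in D}\int_{J_i}z_\omega z_\omega^*\,F_{rr}(d\omega)\Big).
\]
This matrix is an average of matrices in which each mass $F_{rr}(J_i)$ sits at a single point $\omega_i\in J_i$. By concavity of $\log\det$, it suffices to bound those.

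For frequencies separated by $\Delta$ on the circle, Montgomery and Vaughan (1974) give
\[
\Big|\sum_iy_iz_{\omega_i}\Big|^2\ge(n-2\pi/\Delta)\sum_i|y_i|^2 .
\]
Here $\Delta\ge4\pi/n$, so the Gram matrix of the $z_{\omega_i}$ is at least $(n/2)I$. By Sylvester's determinant identity, the log-determinant is at least $\sum_{i\in D}\log(1+nF_{rr}(J_i)/(2\Lambda))$. Averaging over the $5d$ pairs $(r,D)$ and using subadditivity of $\log(1+\cdot)$ proves \eqref{eq:det}.
\end{proof}

For $0<\delta<1$ put $\Lambda=\max\{1,10dQ/\delta\}$, and call $F$ \emph{$\delta$-regular} if $H_\Lambda(F)\le\delta n$. By (b), for every prior,
\begin{equation}\label{eq:reg}
\MM\big(F\text{ is not $\delta$-regular},\ |x|^2\le Qn\big)\le e^{-\delta n/(20d)}.
\end{equation}
Let $F$ be $\delta$-regular and $\eta\le1$. By (a), the restriction of $F$ to a set $D$ of windows is $(s',C_*\eta)$-thin, where
\begin{equation}\label{eq:dim}
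s'n=2\,\#\{i\in D:a_i>\eta\}\log(2e\Lambda/\eta)+2\delta n .
\end{equation}

\begin{lemma}\label{lem:thin}
Let $\Phi$ be a fixed pure jump completely random measure, and let $s,\eta,L>0$. For large $n$, $\Phi$ is $(s,\eta)$-thin outside an event of probability at most $e^{-Ln}$.
\end{lemma}

\begin{proof}
Put $X_n=\sum_j\min(1,n\tr W_j)$. For every $\lambda>0$, Campbell's Theorem, \eqref{eq:jump} and dominated convergence give
\[
\log\E e^{\lambda X_n}\le e^\lambda\int\min(1,n\tr W)\,d\nu=o(n).
\]
Hence, for every $\delta>0$, eventually $\Pi(X_n>\delta n)\le e^{-Ln}$.

Let $X_n\le\delta n$. The atoms with trace above $1/n$ form a $(2\delta,0)$-thin measure. The remaining measure has $\sum_ia_i\le\delta n$. By Lemma~\ref{lem:win}(a) and $1+\log y\le y$, it is $(2\delta C_*/\eta,\eta)$-thin. Choose $\delta$ small.
\end{proof}

\subsection{Proofs of Section~\ref{sec:noise}}

\begin{proof}[Proof of Theorem~\ref{th:noise}]
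Write $\Gamma=\Gamma_0(0)$ and $T=T_n(\Phi)+I_n\otimes\Sigma$. The likelihood is $(2\pi)^{-nd/2}e^{-n\mathcal L/2}$, where $n\mathcal L=\log\det T+x^TT^{-1}x$. Put $K(\Sigma)=\log\det\Sigma+\tr(\Sigma^{-1}\Gamma)$. This function has a well-separated minimum at $\Gamma$.

\emph{Step 1: the marginal likelihood.} Choose $M$ such that $\tr\Phi([0,\pi])\le M$ has prior probability at least $1/2$. Suppose that this holds and that $\Phi$ is $(s,\eta)$-thin. Then at most $dsn$ eigenvalues of $T_n(\Phi)$ exceed $\eta$, and their sum is at most $2Mn$. With $\sigma=\lambda_{\min}(\Sigma)$, concavity gives
\[
n^{-1}\log\det T\le\log\det\Sigma+\frac{d\eta}\sigma+ds\log\Big(1+\frac{2M}{ds\sigma}\Big).
\]
Also $x^TT^{-1}x\le n\tr(\Sigma^{-1}\hat\Gamma(0))$. Take $s,\eta$ small, restrict $\Sigma$ to a small ball around $\Gamma$, and use Lemma~\ref{lem:thin}. For every $\gamma>0$ we obtain, with $P_0$-probability tending to one,
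\begin{equation}\label{eq:den}
m_n(x)\ge(2\pi)^{-nd/2}\exp\{-n(K(\Gamma)+\gamma)/2\}.
\end{equation}
By \eqref{eq:transfer} there is thus a constant $L$ such that events of $\MM$-probability $O(e^{-Ln})$ have vanishing posterior probability.

\emph{Step 2: choice of constants.} Choose $\sigma_0>0$ with $P(\chi_n^2\ge\pi b_0n/(2\sigma_0))\le e^{-Ln}$. Since
\[
\log\det\Sigma+\theta^2\tr(\Sigma^{-1}\Gamma)=K(\Sigma/\theta^2)+2d\log\theta,
\]
there are $\theta\in(0,1)$ and $\gamma>0$ such that this expression is at least $K(\Gamma)+2\gamma$ whenever $\|\Sigma-\Gamma\|\ge\delta$. Choose $0<\eta\le\sigma_0$ with $\sigma_0/(\sigma_0+\eta)\ge\theta$, and $0<\rho\le\pi b_0/2$ with $\Gamma-2\rho I_d\ge\theta\Gamma$. Given $\varepsilon>0$, take $s$ and $A_n$ from Lemma~\ref{lem:typ}.

By Lemmas~\ref{lem:thin} and \ref{lem:typ}(b), the event that $x\in A_n$ while $\Phi$ is not $(s,\eta)$-thin or $\lambda_{\min}(\Sigma)<\sigma_0$ has $\MM$-probability at most $2e^{-Ln}$. It can be ignored.

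\emph{Step 3: the remaining parameters.} Let $x\in A_n$, let $\Phi$ be $(s,\eta)$-thin with space $V$, and let $\lambda_{\min}(\Sigma)\ge\sigma_0$. Put $y=P_V^\perp x$ and $u=(I_n\otimes(\Sigma+\eta I_d)^{-1})y$. Then $P_Vu=0$, so $u^TTu\le u^Ty=u^Tx$. Moreover $\sum_ty_ty_t^T\ge n(\Gamma-2\rho I_d)$. Hence
\[
x^TT^{-1}x\ge2u^Tx-u^TTu\ge u^Ty\ge n\theta^2\tr(\Sigma^{-1}\Gamma).
\]
Since $\log\det T\ge n\log\det\Sigma$, we get $\mathcal L\ge K(\Gamma)+2\gamma$ whenever $\|\Sigma-\Gamma\|\ge\delta$. By \eqref{eq:den}, these parameters have posterior probability at most $e^{-\gamma n/2}$. As $\varepsilon$ was arbitrary, the first assertion follows.

If the series is not white noise, then $T_m(F_0)-I_m\otimes\Gamma$ is nonzero for some $m$. It has trace zero, and hence a negative eigenvalue. On the other hand, $T_m(F)\ge I_m\otimes\Sigma$ for every $F$ in the model. So $T_m(F)$ stays away from $T_m(F_0)$ when $\Sigma$ is close to $\Gamma$.
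\end{proof}

\subsection{Proofs of Section~\ref{sec:pred}}

By the data processing inequality, for every Borel set $A$,
\begin{equation}\label{eq:dp}
nR_n(f_0)\ge P_0(A)\log(1/M_n(A))-\log2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:pred}]
(a) Take $b_0,b_1$ common to both densities, and choose a lag $h$ at which their autocovariances differ. Let $A_n^0,A_n^1$ be the sets of Lemma~\ref{lem:typ} for $f_0,f_1$, with $\varepsilon=1/4$ and common values of $\rho$ and $s$. On $\{|x|^2\le Qn\}$ the map $x\mapsto\hat\Gamma(h)$ is Lipschitz with constant $2(Q/n)^{1/2}$. For a sufficiently small $\rho$, therefore,
\begin{equation}\label{eq:far}
|x-x'|>4\sqrt{\rho n}\qquad\text{for all }x\in A_n^0,\ x'\in A_n^1 .
\end{equation}
By \eqref{eq:dp}, it suffices to show that, uniformly over completely random priors,
\begin{equation}\label{eq:min}
\min\{M_n(A_n^0),M_n(A_n^1)\}\le e^{-cn}\qquad\text{for large }n .
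\end{equation}

Let $\Phi_i$ be the restriction of $\Phi$ to $J_i$. Generate the data as $x=\sum_iY_i$, with conditionally independent $Y_i\sim N(0,T_n(\Phi_i))$. By complete randomness the pairs $\xi_i=(\Phi_i,Y_i)$ are independent. For $D\subset\{1,\dots,n\}$ put $Y_D=\sum_{i\in D}Y_i$, and let $V_D$ be the space constructed in Lemma~\ref{lem:win}(a) for $\sum_{i\in D}\Phi_i$.

Given $\Phi$, the vector $P_{V_D}^\perp Y_D$ is centered Gaussian with covariance at most $C_*\eta I$. Choose $\eta\le1$ such that $P(C_*\eta\chi_{nd}^2>\rho n)\le e^{-2n}$. By a union bound, outside an event of probability $e^{-n}$,
\begin{equation}\label{eq:allD}
|P_{V_D}^\perp Y_D|^2\le\rho n\qquad\text{for all }D .
\end{equation}
Put $\delta=s/8$ and $\delta'=s/(8\log(2e\Lambda/\eta))$. For $j=0,1$, let $B_j$ be the set of configurations $\xi$ for which $x\in A_n^j$, $\Phi$ is $\delta$-regular and \eqref{eq:allD} holds. By \eqref{eq:reg},
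\[
M_n(A_n^j)\le\MM(B_j)+e^{-n}+e^{-\delta n/(20d)}.
\]

Suppose that $\xi\in B_0$ and $\xi'\in B_1$ agree outside a set $D$ with $\#D\le\delta'n$. By \eqref{eq:dim}, the space $V=V_D+V_D'$ has dimension at most $sn$. Lemma~\ref{lem:typ}(a) gives $|P_V(x-x')|\le2\sqrt{\rho n}$. Since $x-x'=Y_D-Y_D'$, \eqref{eq:allD} gives $|P_V^\perp(x-x')|\le2\sqrt{\rho n}$. This contradicts \eqref{eq:far}. So $B_0$ and $B_1$ are at Hamming distance more than $\delta'n$.

We may assume that both sets are nonempty. Let $\mu$ be the mean Hamming distance from $\xi$ to $B_0$. A function of $n$ independent variables with differences bounded by one deviates from its mean by $t$, in a given direction, with probability at most $e^{-2t^2/n}$ (McDiarmid, 1989). Hence
\[
\MM(B_0)\,\MM(B_1)\le e^{-2\mu^2/n}\,e^{-2(\delta'n-\mu)_+^2/n}\le e^{-\delta'^2n}.
\]
This proves \eqref{eq:min}. No constant depends on the prior.

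(b) Let $f_1$ be the spectral density of $\{(-1)^tZ_t\}$, which differs from $f_0$. Let $A$ consist of those $x\in A_n^0$ whose image under this sign change lies in $A_n^1$. Then $P_0(A)\ge1/2$. For a symmetric completely random prior, $M_n$ is invariant under the sign change, so \eqref{eq:min} gives $M_n(A)\le e^{-cn}$. This bound is preserved by mixing. Apply \eqref{eq:dp}.

(c) Take $A_n$ and $s$ from Lemma~\ref{lem:typ} with $\varepsilon=1/2$. Lemma~\ref{lem:thin} with small $\eta$ and Lemma~\ref{lem:typ}(b) with $\Sigma=0$ give $M_n(A_n)\le2e^{-Ln}$ eventually, for every $L$. Under Assumption~\ref{ass:gp}, Lemma~\ref{lem:prior}(b) with $N=\lfloor sn/2\rfloor$ shows that $\Phi$ is $(s,2/n)$-thin outside an event of probability $e^{-cn\log n}$. Then $M_n(A_n)\le2e^{-cn\log n}$. Apply \eqref{eq:dp} in both cases.
\end{proof}

\subsection{Proofs of Section~\ref{sec:smooth}}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
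\emph{Sufficiency.} Put $y=\omega/\pi$, $p_j=\binom{k-1}{j-1}y^{j-1}(1-y)^{k-j}$ and $\sigma_j=(j(k-j)/k)^{1/2}$. Then $f=k\sum_j\Phi(I_{j,k})p_j$. We first show that, uniformly in $y$ and $k$,
\begin{equation}\label{eq:tv}
\sum_{j<k}\sigma_j|p_{j+1}-p_j|\le C .
\end{equation}
If $ky(1-y)\ge1$, this follows from the formula for the binomial variance and
\[
\frac{|p_{j+1}-p_j|}{p_{j+1}+p_j}=\frac{|ky-j|}{(k-j)y+j(1-y)}\le\frac{|ky-j|}{2\sigma_j\sqrt{ky(1-y)}} .
\]
Otherwise $ky<2$ or $k(1-y)<2$. Then it follows from $\sigma_j^2\le\min(j,k-j)$ and the formula for the binomial mean.

Fix a small $\gamma\in(0,b_0)$. Partition $\{1,\dots,k\}$ into blocks $B$ of consecutive integers such that $\#B\le\gamma\sigma_j$ whenever $j,j+1\in B$. This is possible with $O(\sqrt k/\gamma)$ blocks: where $2^i\le\min(j,k-j)<2^{i+1}$, use blocks of length $\max\{1,\lfloor\gamma2^{(i-1)/2}\rfloor\}$. Put $I_B=\bigcup_{j\in B}I_{j,k}$. By Lemma~\ref{lem:prior}(a) and independence, the event
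\[
\mathcal E=\big\{\|\Phi(I_B)-F_0(I_B)/\pi\|\le\gamma\,\#B/k\ \text{ for all }B\big\}
\]
has prior probability at least $\exp(-C_\gamma\sqrt k\log k)$ for large $k$.

Let $f_k$ be \eqref{eq:bern} with $F_0/\pi$ in place of $\Phi$. By continuity of $f_0$, $f_k\to f_0$ uniformly. On $\mathcal E$, \eqref{eq:tv} gives
\[
\|f(\omega)-f_k(\omega)\|\le\sum_B\#B\Big(\gamma\min_Bp_j+C\big(\max_Bp_j-\min_Bp_j\big)\Big)\le C\gamma .
\]
For large $k$, \eqref{eq:form} then yields $(1-C\gamma)T_n(F_0)\le T_n(F)\le(1+C\gamma)T_n(F_0)$. The Kullback--Leibler divergence between the two Gaussian laws is thus at most $Cn\gamma^2$. Restricting the prior to $\mathcal E$ and applying Jensen's inequality gives
\[
R_n(f_0)\le C\gamma^2+C_\gamma\sqrt k\,\log k/n .
\]
If $k_n=o(n^2/\log^2n)$, the last term tends to zero. Let $\gamma\to0$.

\emph{Necessity.} Suppose that $k_n\ge\kappa n^2/\log^2n$ along a subsequence, with $\kappa>0$. Take $A_n$ and $s$ from Lemma~\ref{lem:typ} with $\varepsilon=1/2$. By part (b) of that lemma, we can choose $\eta\le1$ such that every $(s,C_*\eta)$-thin measure gives $A_n$ probability at most $e^{-n}$. Since $\Lambda=O(1/\delta)$, we can then choose $\delta$ with
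\[
4\delta\log(2e\Lambda/\eta)+2\delta\le s .
\]

Let $\delta'>0$. By Lemma~\ref{lem:prior}(b), outside an event of probability $e^{-cn}$, the process $\Phi$ has $N\le\delta'n/\log n$ jumps of trace above $n^{-4}$, and the others have total trace at most $n^{-2}$. By \eqref{eq:reg} we may also assume that $F=f\,d\omega$ is $\delta$-regular.

Each of the $N$ jumps contributes to $\tr f$ a multiple $\varphi_l$ of a Beta density, and $(\log\varphi_l)''\le-(k-1)/\pi^2$. Let $E_l$ be the interval $\{\varphi_l\ge2\Lambda\}$, or the mode of $\varphi_l$ if that set is empty. At distance $t>0$ from $E_l$ we have $\varphi_l\le2\Lambda\exp(-(k-1)t^2/(2\pi^2))$. Hence
\[
\int_{E_l^c}\varphi_l\le C\Lambda/\sqrt k .
\]

We count the windows with $a_i>\eta$. A window contained in some $E_l$ has $a_i\ge2\pi\Lambda$ and contributes at least one to $H_\Lambda(F)$. There are at most $\delta n$ of these. At most $2N$ further windows meet some $E_l$. Over all other windows,
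\[
\sum_ia_i\le CnN\Lambda/\sqrt k+1\le C\delta'\Lambda n/\sqrt\kappa+1 .
\]
For small $\delta'$ and large $n$, at most $2\delta n$ windows therefore have $a_i>\eta$. By \eqref{eq:dim}, $F$ is $(s,C_*\eta)$-thin. Altogether $M_n(A_n)\le e^{-cn}$ along the subsequence, and \eqref{eq:dp} shows that $R_n(f_0)$ does not tend to zero.
\end{proof}

\end{document}
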